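\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the spectral error bound for multi-reference alignment over $\SO(2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-reference alignment (MRA) over $\SO(2)$ asks for a signal given noisy,
randomly rotated copies of it. Drozatz, Bendory, and Sharon bounded the error of
a spectral algorithm for this problem by the distance between a Toeplitz matrix
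and its nearest circulant. We give a short, self-contained proof of their
theorem: write that distance as a sum of non-negative terms, and keep one row and
one column of the sum. The resulting bound is smaller by up to a factor of two,
and the same calculation covers 2-D images. An explicit example shows that the
new constant is optimal and that the sign condition of the theorem cannot be
omitted.
\end{abstract}

\section{Introduction}

Let $x$ be a real bandlimited signal on the circle, or a real bandlimited image
on the disc. In MRA over $\SO(2)$, one observes
\begin{equation} \label{eqn:mra}
  y_i = g_i\cdot x+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the hidden rotations $g_i$ have an unknown probability density $\rho$, and
the noise is centered, independent of the rotations, and has covariance
$\sigma^2\I$ in the coefficient domain. The task is to find $x$ up to a rotation.

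For cyclic shifts of a discrete signal, Abbe et al.~\cite{abbe} showed that the
eigenvectors of a normalized second moment are shifts of the normalized signal.
Drozatz, Bendory, and Sharon~\cite{dbs} carried this algorithm over to $\SO(2)$,
where a Toeplitz matrix takes the place of a circulant and recovery is only
approximate. Their main theorem~\cite[Theorem~II.4]{dbs} bounds the error. They
also gave a frequency marching algorithm, since extended to
$\SO(3)$~\cite{so3}, which we do not revisit.

The proof in~\cite{dbs}, the only one we know, factors the normalized moment
through the DFT and a circulant built from the phases of the signal. It then
proves two lemmas on conjugate symmetry and invokes the Davis--Kahan
theorem~\cite{dk}. For images, these steps are repeated with block circulant
matrices and the 2-D DFT.

\textbf{Contribution.}
We prove the theorem without the factorization, the symmetry lemmas, or an appeal
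to a perturbation theorem. The output of the algorithm is the true signal
multiplied entrywise by an eigenvector of the Toeplitz matrix, and a single
application of Parseval's identity locates that eigenvector. The whole argument
is in Appendix~\ref{app:1D}. It replaces the larger of two squared spectral gaps
by their sum (Section~\ref{sec:1D}), and it applies to images through an isometry
(Section~\ref{sec:2D}). Section~\ref{sec:tight} shows that the constant is
optimal.

The ingredients are classical. Normalization by the power spectrum is due
to~\cite{abbe}, and the nearest circulant to Chan~\cite{chan}. The identity
in~\eqref{eqn:key} is the starting point of Hoffman and Wielandt's proof of their
eigenvalue inequality~\cite{hw}. Keeping only its row, or only its column, gives
the single-eigenvector Frobenius case of the $\sin\theta$ theorem~\cite{dk}. We
claim no novelty for these matrix facts, and we prove all that we use.

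\section{1-D MRA over $\SO(2)$} \label{sec:1D}

Write $x(\theta)=\sum_{k=-B}^{B}\hx[k]e^{\iota k\theta}$, with $B\ge1$ and
$\iota=\sqrt{-1}$, and put $N=2B+1$. Rotation by $\varphi$ sends $\hx$ to
$\Phi_\varphi\odot\hx$, where $\Phi_\varphi[k]=e^{-\iota k\varphi}$ and $\odot$
is the entrywise product. Let $D_v$ be the diagonal matrix with diagonal $v$, and
let
\[
  \hrho[k]=\frac1{2\pi}\int_0^{2\pi}\! e^{-\iota k\theta}\rho(\theta)\,d\theta,
  \quad T[k_1,k_2]=\hrho[k_1-k_2],
\]
for $|k_1|,|k_2|\le B$. Since $\E e^{-\iota k\varphi}=2\pi\hrho[k]$, the moments
$M_1=\E\hy_i$ and $M_2=\E\hy_i\hy_i^*$ are
\begin{equation} \label{eqn:moments}
  M_1=2\pi\hx\odot\hrho,\qquad
  M_2=2\pi D_{\hx}TD_{\hx}^*+\sigma^2\I .
\end{equation}
We assume throughout that $\hx$ is \emph{non-vanishing}, that is, has no zero
entry, and write $\tx=\hx/|\hx|$ for its phases. As in the theorem
of~\cite{dbs}, the moments are known exactly.

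\subsection{Spectral Algorithm}

Algorithm~\ref{alg:spectral} restates the signal estimate
of~\cite[Algorithm~2]{dbs}. Because $2\pi\hrho[0]=1$, its first step returns the
power spectrum $P=|\hx|^2$. We set $P_{\max}=\max_kP[k]$. The signal is real, so
the maximum may be taken over $0\le k\le B$.

\begin{algorithm}
\caption{The spectral algorithm of~\cite{dbs}} \label{alg:spectral}
\textbf{Input:} $M_1$, $M_2$, $\sigma$.\quad \textbf{Output:} $\hx_{\est}$.
\begin{enumerate}
  \item $P\gets\diag(M_2-\sigma^2\I)$.
  \item $\mathcal M\gets D_P^{-1/2}(M_2-\sigma^2\I)D_P^{-1/2}$.
  \item Compute the eigenvalues $\lambda_0\ge\cdots\ge\lambda_{2B}$ of
        $\mathcal M$ and orthonormal eigenvectors $v_0,\ldots,v_{2B}$.
  \item Choose $\kappa$ maximizing $\min_{j\ne\kappa}|\lambda_j-\lambda_\kappa|$.
  \item Multiply $v_\kappa$ by a unit scalar so that $v_\kappa[0]/M_1[0]\ge0$.
  \item $\tx_{\est}\gets\sqrt N\,v_\kappa$ and
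        $\hx_{\est}\gets\sqrt P\odot\tx_{\est}$.
\end{enumerate}
\end{algorithm}

\subsection{Error Bound}

Let $C$ be the Hermitian circulant obtained by averaging $T$ along each wrapped
diagonal $k_1-k_2\equiv k\pmod N$, and let
\[
  S=\|T-C\|_F^2 .
\]
These are $C_{v_{\mathrm{opt}}}$ and $S_B(\hrho)$ of~\cite{dbs}; see
Appendix~\ref{app:circ}. As for any circulant, the Fourier vectors
$f_m=\Phi_{2\pi m/N}/\sqrt N$, $0\le m\le2B$, are an orthonormal eigenbasis of
$C$. Let $\lambda_j^T$ and $\lambda_j^C$, $0\le j\le 2B$, be the eigenvalues of
$T$ and $C$ in non-increasing order. List the Fourier vectors as
$c_0,\ldots,c_{2B}$ so that $Cc_j=\lambda_j^Cc_j$. For the index $\kappa$ chosen
by the algorithm, define $l$ by $c_\kappa=f_l$, and put
\begin{gather*}
  a=\min_{j\ne\kappa}|\lambda_\kappa^C-\lambda_j^T|,\qquad
  b=\min_{j\ne\kappa}|\lambda_j^C-\lambda_\kappa^T|,\\
  \Delta=\sqrt{a^2+b^2}.
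\end{gather*}

\begin{theorem} \label{thm:1D}
Let $\hx$ be non-vanishing, and assume that
\begin{enumerate}
  \item $\Delta>0$ and $S\le\Delta^2$;
  \item (sign condition) $\tx_{\est}^*[\Phi_{2\pi l/N}\odot\tx]\ge0$.
\end{enumerate}
Then
\begin{equation} \label{eqn:bound}
  \|\hx_{\est}-\Phi_{2\pi l/N}\odot\hx\|^2
  \le 2NP_{\max}\Bigl[1-\sqrt{1-S/\Delta^2}\Bigr].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:1D}.

Theorem~II.4 of~\cite{dbs} is the bound~\eqref{eqn:bound} with
$\delta=\max(a,b)$ in place of $\Delta$. Besides a non-vanishing signal and the
sign condition, it assumes that $S\le\delta^2$ and that $\lambda_\kappa^T$ and
$\lambda_\kappa^C$ are simple. These assumptions force $\delta>0$: otherwise
$S=0$, so $T=C$, and simplicity gives $\delta>0$ after all. Since
$\delta\le\Delta$, that theorem follows from Theorem~\ref{thm:1D}.

The statement in~\cite{dbs} does not say which $l$ enters the sign condition. We
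use the one used in its proof, namely the index belonging to $\lambda_\kappa^C$.
Proposition~\ref{prop:tight} shows that the theorem is false if the condition is
required only for some $l$.

\section{2-D MRA over $\SO(2)$} \label{sec:2D}

An image has Fourier--Bessel coefficients $\hx[k,q]$, with $|k|\le B$ and
$0\le q<Q_k$, where $Q_k\ge1$. Rotation multiplies them by
$\Psi_\varphi[k,q]=e^{-\iota k\varphi}$. The moments are again given
by~\eqref{eqn:moments}, with $\hrho[k]$ repeated over $q$ and $T$ replaced by
$\mathcal T[(k_1,q_1),(k_2,q_2)]=T[k_1,k_2]$.

Let $W[k,q]=Q_k$. Run Algorithm~\ref{alg:spectral} with the following changes.
In Step~2, normalize by $W\odot P$ instead of $P$. In Steps~3 and~4, use only the
non-zero eigenvalues. In Step~5, use the entry $[0,0]$. In Step~6, set
$\tx_{\est}=\sqrt{NW}\odot v_\kappa$.

The 2-D spectral algorithm of~\cite{dbs} assumes that all $Q_k$ equal one number
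$Q$. In that case our $\mathcal M$ is theirs divided by $Q$, and the outputs
coincide. Below, $S$, $\Delta$, and $l$ are defined from the $N\times N$ matrices
$T$ and $C$, as before.

\begin{theorem} \label{thm:2D}
Let $\hx$ be non-vanishing, and let $\bar P=\max_k\sum_qP[k,q]$. If $\Delta>0$,
$S\le\Delta^2$, and $\tx_{\est}^*D_W^{-1}[\Psi_{2\pi l/N}\odot\tx]\ge0$, then
\[
  \|\hx_{\est}-\Psi_{2\pi l/N}\odot\hx\|^2
  \le 2N\bar P\Bigl[1-\sqrt{1-S/\Delta^2}\Bigr].
\]
\end{theorem}

Appendix~\ref{app:2D} proves this theorem and deduces from it the 2-D bound
of~\cite[Theorem~H.2]{dbs}.

\section{Tightness of the Bound} \label{sec:tight}

The experiments in~\cite{dbs} show a gap between the error and its bound. The
following example, verified in Appendix~\ref{app:tight}, determines the best
constant in the worst case. It plays no part in the proofs of the theorems.

\begin{prop} \label{prop:tight}
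Let $B\ge3$ and $\hx\equiv1$. There are positive densities $\rho_t$,
$0<t\le1/2$, for which $\lambda_\kappa^T$ and $\lambda_\kappa^C$ are simple,
$l=0$, $S/\Delta^2=t^2$, $S/\delta^2=2t^2$, and the following hold.
\begin{enumerate}
  \item For small $t$, the sign condition holds. The ratio of the two sides
        of~\eqref{eqn:bound} tends to $1$ as $t\to0$.
  \item For $t=1/2$, we have $\tx_{\est}^*[\Phi_{2\pi m/N}\odot\tx]>0$ for every
        $m\ne l$, but $\|\hx_{\est}-\Phi_{2\pi m/N}\odot\hx\|^2>N$ for every $m$.
\end{enumerate}
\end{prop}

By the first part, $S/\Delta^2$ in~\eqref{eqn:bound} cannot be multiplied by a
constant smaller than one, and the bound of~\cite{dbs} is asymptotically twice
the error on this family. In the second part, all the other hypotheses
of~\cite{dbs} hold and its bound equals $(2-\sqrt2)N<N$. Hence the sign condition
cannot be omitted.

\section{Outlook}

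The proof uses two features of the model: the normalized moment is isometrically
equivalent to a matrix that depends only on $\rho$, and a nearby matrix has
eigenvectors that encode rotations. It would be interesting to find both features
for $\SO(3)$, the group relevant to cryo-electron microscopy, and thereby obtain
a spectral counterpart of the algorithm in~\cite{so3}.

\appendices

\section{The Circulant Approximation} \label{app:circ}

We check that our notation agrees with~\cite{dbs}. For $0\le k\le2B$, the $k$-th
wrapped diagonal of $T$ has $N-k$ entries $\hrho[k]$ and $k$ entries
$\hrho[k-N]$. Their mean is
\[
  v_{\mathrm{opt}}[k]=\frac{(N-k)\hrho[k]+k\hrho[k-N]}{N}.
\]
With $d_k=\hrho[k]-\hrho[k-N]$, the two kinds of entries deviate from the mean by
$kd_k/N$ and $-(N-k)d_k/N$. Summing the squares gives
\[
  S=\sum_{k=1}^{2B}\frac{k(N-k)}{N}\,|d_k|^2 .
\]
These are formulas (II.6) and (II.7) of~\cite{dbs}.

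\section{Proof of Theorem~\ref{thm:1D}} \label{app:1D}

\begin{proof}
By~\eqref{eqn:moments}, $\mathcal M=2\pi D_{\tx}TD_{\tx}^*$, and $D_{\tx}$ is
unitary. So the vectors $u_j=D_{\tx}^*v_j$, taken after Step~5, form an
orthonormal basis with $Tu_j=\lambda_j^Tu_j$. Moreover,
\[
  \hx_{\est}=\sqrt N\,\hx\odot u_\kappa,\qquad
  \Phi_{2\pi l/N}\odot\hx=\sqrt N\,\hx\odot c_\kappa,
\]
and the sign condition reads $u_\kappa^*c_\kappa\ge0$.

Put $p_{ij}=|u_i^*c_j|^2$. Both bases are orthonormal, so each row and each
column of $(p_{ij})$ sums to one. Expand $S$ in the two bases, and keep only
column $\kappa$ and row $\kappa$:
\begin{equation} \label{eqn:key}
\begin{split}
  S&=\sum_{i,j}|u_i^*(T-C)c_j|^2
    =\sum_{i,j}(\lambda_i^T-\lambda_j^C)^2p_{ij}\\
   &\ge a^2\sum_{i\ne\kappa}p_{i\kappa}+b^2\sum_{j\ne\kappa}p_{\kappa j}
    =\Delta^2(1-p_{\kappa\kappa}).
\end{split}
\end{equation}
Thus $u_\kappa^*c_\kappa=\sqrt{p_{\kappa\kappa}}\ge\sqrt{1-S/\Delta^2}$, and
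\begin{align*}
  \|\hx_{\est}-\Phi_{2\pi l/N}\odot\hx\|^2
   &\le NP_{\max}\|u_\kappa-c_\kappa\|^2\\
   &=2NP_{\max}(1-u_\kappa^*c_\kappa)
\end{align*}
gives~\eqref{eqn:bound}.
\end{proof}

\section{Proof of Theorem~\ref{thm:2D}} \label{app:2D}

\begin{proof}
The map $(Ju)[k,q]=\tx[k,q]\,u[k]/\sqrt{Q_k}$ is an isometry on $\C^N$, and
$\mathcal M=2\pi JTJ^*$. The matrix $T$ is positive definite, because $\rho$ is a
density and, for $u\ne0$,
\[
  u^*Tu=\frac1{2\pi}\int_0^{2\pi}
  \Bigl|\sum_ku[k]e^{\iota k\theta}\Bigr|^2\rho(\theta)\,d\theta>0 .
\]
So the non-zero eigenvalues of $\mathcal M$ are the numbers $2\pi\lambda_j^T$,
and $v_j=Ju_j$ for an orthonormal eigenbasis $(u_j)$ of $T$. It follows that
$\hx_{\est}[k,q]=\sqrt N\,\hx[k,q]\,u_\kappa[k]$, and the sign condition again
reads $u_\kappa^*c_\kappa\ge0$. The squared error is
\[
  N\sum_{k,q}P[k,q]\,|u_\kappa[k]-c_\kappa[k]|^2
  \le2N\bar P\,(1-u_\kappa^*c_\kappa),
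\]
and~\eqref{eqn:key} finishes the proof.
\end{proof}

Theorem~H.2 of~\cite{dbs} concerns $Q_k=Q$. Its bound is
\[
  2QNP_{\max}\Bigl[1-\sqrt{1-Q^2S/\delta_{\mathrm{2D}}^2}\Bigr],
\]
where $P_{\max}=\max_{k,q}P[k,q]$. The gap $\delta_{\mathrm{2D}}$ is formed like
$\delta$ from the non-zero eigenvalues of $T\otimes\mathbf 1$ and
$C\otimes\mathbf 1$, with $\mathbf 1$ the $Q\times Q$ matrix of ones. Its
hypotheses are those of the 1-D theorem, with
$Q^2S\le\delta_{\mathrm{2D}}^2$ as the gap condition.

The matrix $f_mf_m^*$ is constant along each wrapped diagonal, and $T-C$ sums to
zero there. Hence $f_m^*Cf_m=f_m^*Tf_m>0$, so $C$ is also positive definite. The
non-zero eigenvalues in question are therefore $Q\lambda_j^T$ and $Q\lambda_j^C$,
and $\delta_{\mathrm{2D}}=Q\delta$. Since $\bar P\le QP_{\max}$ and, as before,
$0<\delta\le\Delta$, that theorem follows from Theorem~\ref{thm:2D}.

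\section{Proof of Proposition~\ref{prop:tight}} \label{app:tight}

\begin{proof}
Let $w[k]=\iota k/\nu$, where $\nu^2=\sum_kk^2=N(N^2-1)/12$. This is a unit
vector orthogonal to $f_0$. Differentiating
$\sum_ke^{\iota k\theta}=\sin(N\theta/2)/\sin(\theta/2)$ at $\theta=2\pi m/N$
gives
\[
  w_m:=f_m^*w=\sqrt{\frac3{N^2-1}}\,\frac{(-1)^m}{\sin(\pi m/N)},
  \quad1\le m\le2B.
\]
Define
\begin{gather*}
  H=\sum_{m=1}^{2B}(-1)^mf_mf_m^*,\qquad E=wf_0^*+f_0w^*,\\
  z=Hw=\sum_{m=1}^{2B}|w_m|f_m .
\end{gather*}
Since $w_{N-m}=-w_m$, the vectors $f_0,w,z$ are orthonormal. Also $Hz=w$.

The matrix $H$ is a Hermitian circulant of trace zero, so its diagonal vanishes.
The matrix $E$ has entries $\iota(k_1-k_2)/(\nu\sqrt N)$. It is thus Hermitian
Toeplitz with zero diagonal, and it sums to zero along each wrapped diagonal.
Consequently, for a small enough fixed $\gamma>0$,
\[
  T=\tfrac1{2\pi}\I+\gamma(H+tE)
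\]
is the Toeplitz matrix of a positive trigonometric polynomial $\rho_t$ of
integral one, for every $0<t\le1/2$. For this density,
$C=\frac1{2\pi}\I+\gamma H$ and $S=2\gamma^2t^2$.

The matrix $H+tE$ acts by
\[
  f_0\mapsto tw,\qquad w\mapsto tf_0+z,\qquad z\mapsto w .
\]
On the span of these vectors its eigenvalues are $0$ and $\pm\sqrt{1+t^2}$, and
its kernel is spanned by $f_0-tz$. On the orthogonal complement it equals $H$,
and has eigenvalues $\pm1$, each $B-1$ times. Zero is the most isolated
eigenvalue, so $\kappa=B$, $l=0$, and $a=b=\gamma$. This gives the stated values
of $S/\Delta^2$ and $S/\delta^2$, and the simplicity of $\lambda_\kappa^T$ and
$\lambda_\kappa^C$.

As $\hx\equiv1$, Step~5 requires $u_\kappa[0]\ge0$. With $L=\sum_m|w_m|$, we have
$(f_0-tz)[0]=(1-tL)/\sqrt N$. Therefore, when $tL\ne1$,
\[
  u_\kappa=\operatorname{sign}(1-tL)\,\frac{f_0-tz}{\sqrt{1+t^2}} .
\]
The squared error relative to the rotation by $2\pi m/N$ is
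$2N(1-u_\kappa^*f_m)$.

If $tL<1$, then $u_\kappa^*f_0=(1+t^2)^{-1/2}>0$. The two sides
of~\eqref{eqn:bound} are $2N[1-(1+t^2)^{-1/2}]$ and $2N[1-\sqrt{1-t^2}]$, and
both equal $Nt^2+O(t^4)$. This proves the first part.

For the second part, $|w_m|=|w_{N-m}|\ge\sqrt3/(\pi m)$ when $1\le m\le B$, so
\[
  L\ge\frac{2\sqrt3}{\pi}\Bigl(1+\frac12+\frac13\Bigr)>2 .
\]
At $t=1/2$ we thus have $tL>1$. Then $u_\kappa^*f_0<0$, while
$u_\kappa^*f_m=|w_m|/\sqrt5\in(0,1/2)$ for $m\ne0$. In both cases the squared
error exceeds $N$.
\end{proof}

\end{document}
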